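# An Optimal Stationary Extragradient Method for Monotone Variational Inequalities with Computational Errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider solvable variational inequalities with a monotone Lipschitz operator in a Hilbert space. We modify the extragradient step so that the method remains the iteration of one continuous mapping, with two projections, two operator evaluations, and no counter or memory. From every starting point, the new method converges in norm under summable errors, and its exact iterates have residual $O(1/k)$. If the feasible set lies in a known ball of radius $D$ and each iterate is perturbed by at most $\delta\le D$, then the residual is $O(D/k+D^{1/3}\delta^{2/3})$, whereas the classical method can stall at the order $(D\delta)^{1/2}$. In sufficiently high dimension, the exponent $2/3$ cannot be improved by any continuous isotropic stationary method which stores one vector and makes a bounded number of evaluations per step.

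**Keywords:** Anchoring; computational error; extragradient method; lower bound; strong convergence; variational inequality

**Mathematics Subject Classification:** 47H05, 47H14, 47J25, 65K15

## 1. Introduction

The extragradient method of Korpelevich [1] repeats one fixed step, so a perturbed iterate is simply a new starting point. Censor, Gibali and Reich [2] studied its weak convergence in Hilbert space, and Reich and Zaslavski [3] showed that weak convergence persists under summable errors. Bounded errors were considered by Zaslavski [4]. Even without errors, the worst-case residual of this method has the order $k^{-1/2}$ [5–7], while the optimal order for first-order methods is $k^{-1}$ [8]. Golowich, Pattathil, Daskalakis and Ozdaglar [5] proved that this slowness is shared by all consistent stationary one-step methods with constant coefficients.

The optimal order and norm convergence can be obtained by pulling the iterates toward an anchor, as in Halpern's iteration [9], with weights that tend to zero on a prescribed schedule [8, 10, 11]. The step then depends on $k$, and late errors meet an ever weaker pull. For inexact Halpern proximal methods, the order $k^{-1}$ is known for errors $O(k^{-\theta})$ with $\theta>3/2$; see [12] and the references there. A fixed regularization copes with bounded errors [13], but it changes the problem being solved.

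In this paper we ask how much a single fixed step can achieve. We use an anchored extragradient step in which the pull is proportional to the current anchored residual. Theorem 2.1 shows that the resulting mapping gives norm convergence under summable errors, the order $k^{-1}$ under errors $O(k^{-3/2})$, and linear convergence of exact iterates under strong monotonicity or an error bound. Theorem 5.1 determines, up to constants, the best accuracy that stationary one-step methods, as defined in Section 5, can guarantee on bounded sets under persistent errors. Our mapping attains it without knowing the error level. Theorem 8.1 extends the $k^{-1/2}$ barrier of [5] to nonlinear stationary rules which use neither an anchor nor a length scale.

The closest earlier results are those of He, Xu, Dong and Mei [14] and of Suh, Park and Ryu [15]. They compute Halpern's weight from the current point and obtain the optimal rate for nonexpansive mappings or resolvents. Their analysis follows the exact orbit which starts at the anchor. Our rule is different, needs no resolvent of the operator, and is analyzed at every point of the space, which is what allows errors. The division into two cases in our proof of norm convergence follows [14]. Methods which store more vectors are outside the scope of our lower bounds and can be more accurate; see [16] for an $O(\delta\log k)$ error term for the dual Halpern iteration.

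Throughout, $H$ is a real Hilbert space. The nearest point projection $P_C$ onto a nonempty closed convex set $C\subset H$ is nonexpansive and satisfies

$$\langle z-P_C(z),P_C(z)-w\rangle\ge0,\quad z\in H,\ w\in C. \tag{1.1}$$

We also use the following fact [17, Lemma 2.5].

**Lemma 1.1.** *Let $t_k\ge0$ and $t_{k+1}\le(1-\beta_k)t_k+\beta_k\epsilon_k+\eta_k$, where $\beta_k\in[0,1]$, $\sum\beta_k=\infty$, $\limsup\epsilon_k\le0$, $\eta_k\ge0$ and $\sum\eta_k<\infty$. Then $t_k\to0$.*

## 2. The first main result

Let $C\subset H$ be nonempty, closed and convex, and let $f:C\to H$ be monotone and $L$-Lipschitz, where $L>0$. We assume that the set

$$\mathrm{SOL}(C,f)=\{x_*\in C:\ \langle f(x_*),w-x_*\rangle\ge0\text{ for all }w\in C\}$$

is nonempty. By Minty's lemma [18], a point $x_*\in C$ belongs to this set if and only if

$$\langle f(w),w-x_*\rangle\ge0,\quad w\in C. \tag{2.1}$$

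In particular, $\mathrm{SOL}(C,f)$ is closed and convex.

Fix $\tau\in(0,(2L)^{-1}]$, a point $u\in H$ and a number $D>0$. Define the residual $r$ on $C$ and the mapping $n$ on $H$ by

$$r(x)=\|x-P_C(x-\tau f(x))\|,\qquad n(x)=\frac{x-u}{2(D+\|x-u\|)}.$$

Our algorithm is as follows.

**Initialization.** Take an arbitrary $z_0\in H$.

**Iterative step.** Given $z_k$, compute

$$x_k=P_C(z_k),\qquad v_k=z_k-x_k+\tau f(x_k). \tag{2.2}$$

Define the number $s_k\ge0$ and the vector $a_k$ by

$$s_k=\|v_k+a_k\|,\qquad a_k=\min\{s_k,D\}\,n(x_k). \tag{2.3}$$

Then compute

$$y_k=P_C(x_k-a_k-\tau f(x_k)),\qquad T(z_k)=x_k-a_k-\tau f(y_k), \tag{2.4}$$

and put $z_{k+1}=T(z_k)$.

Since $\|n(x)\|\le1/2$, the function $s\mapsto\|v_k+\min\{s,D\}n(x_k)\|$ is a contraction of $[0,\infty)$. Hence (2.3) has exactly one solution. No inner iteration is needed to find $a_k$: we have $\min\{s_k,D\}=\min\{s,D\}$, where $s$ is the nonnegative root of the quadratic equation $s^2=\|v_k+s\,n(x_k)\|^2$.

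If $a_k$ is replaced by zero, then $\{x_k\}$ is the classical extragradient sequence. The vector $v_k$ is the value at $z_k$ of Robinson's normal map [19]. We have $\|a_k\|\le s_k/2$, $r(x_k)=\|P_C(z_k)-P_C(z_k-v_k)\|$, $y_k=P_C(z_k-v_k-a_k)$ and $T(z_k)-z_k=-(v_k+a_k)+\tau f(x_k)-\tau f(y_k)$. Therefore

$$r(x_k)\le\|v_k\|,\qquad \tfrac12s_k\le\|v_k\|\le\tfrac32s_k,\qquad \|y_k-x_k\|\le s_k,\qquad \|T(z_k)-z_k\|\le\tfrac32s_k. \tag{2.5}$$

We study sequences $\{z_k\}_{k=0}^\infty\subset H$ such that

$$\|z_{k+1}-T(z_k)\|\le\Delta_k,\quad k\ge0. \tag{2.6}$$

For such a sequence, $x_k,v_k,s_k,a_k,y_k$ are still defined by (2.2)–(2.4).

**Theorem 2.1.** *Let (2.6) hold with $\sum_{k=0}^\infty\Delta_k<\infty$.*

*(a) The sequences $\{x_k\}$ and $\{y_k\}$ converge in norm to the same point of $\mathrm{SOL}(C,f)$.*

*(b) Let $x_*\in\mathrm{SOL}(C,f)$ and $R=\max\{D,\|u-x_*\|,\|x_0-x_*\|\}+\sum_{k=0}^\infty\Delta_k$. Then for all integers $1\le m\le k$,*

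$$r(x_k)\le\|v_k\|\le\frac{10^4R^3}{D^2m}+11\Big(\sum_{i=k-m}^{k-1}\Delta_i^2\Big)^{1/2}. \tag{2.7}$$

*(c) If all $\Delta_k=0$ and $f$ is strongly monotone with modulus $\mu\in(0,L]$, then $\|v_k\|\le3(1-\tau\mu/9)^{k/2}\|v_0\|$.*

*(d) If all $\Delta_k=0$ and there are $\Gamma,\epsilon_0>0$ such that $\operatorname{dist}(x,\mathrm{SOL}(C,f))\le\Gamma r(x)$ whenever $x\in C$ and $r(x)\le\epsilon_0$, then $\{x_k\}$ converges R-linearly.*

For exact iterates, (2.7) with $m=k$ gives the order $1/k$ for every choice of $u$ and $D$. If $D$ is comparable to $R$, the bound is $O(R/k)$. If $\Delta_k=O(k^{-\theta})$ with $\theta>1$, then the choice $m=\lceil k^{\min\{1,2\theta/3\}}/2\rceil$ gives

$$r(x_k)=O\big(k^{-\min\{1,2\theta/3\}}\big).$$

The mapping $T$ does not depend on $\theta$, $\mu$ or $\Gamma$. The hypothesis of (d) holds for affine operators on polyhedra in finite dimension; see [20]. We have not optimized the numerical constants.

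**Remark 2.2.** Condition (2.6) covers errors in the individual operations. Suppose that $f$ is defined and $L$-Lipschitz on all of $H$, and that both projections and both values of $\tau f$ are computed with error at most $\Delta$. The mapping $n$ is $(2D)^{-1}$-Lipschitz by (3.1) below. Hence the resulting errors in $x_k,v_k,s_k,a_k,y_k$ and $T(z_k)$ are at most $\Delta$, $\frac52\Delta$, $6\Delta$, $\frac72\Delta$, $7\Delta$ and $9\Delta$, respectively.

## 3. Auxiliary results

In this section and the next one we translate the origin so that $u=0$, and we write $F=\tau f$. Thus $F$ is monotone and $\frac12$-Lipschitz on $C$. In this section $\{z_k\}$ satisfies (2.6), but the errors need not be summable.

The mapping $n$ is continuously differentiable. Its derivative at $x$ is self-adjoint. It acts as multiplication by $D/(2(D+\|x\|)^2)$ on the span of $x$, and by $1/(2(D+\|x\|))$ on the orthogonal complement. Integrating along a segment, we see that if $\|x\|,\|x'\|\le\rho$, then

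$$n(x')-n(x)=W(x'-x),\qquad \frac{D}{2(D+\rho)^2}I\le W\le\frac1{2D}I \tag{3.1}$$

for some self-adjoint operator $W$.

Let $\mu\in[0,L]$ satisfy $\langle f(x)-f(y),x-y\rangle\ge\mu\|x-y\|^2$ on $C$. The value $\mu=0$ is always allowed. Put

$$g_k=v_k+a_k,\qquad h_k=x_{k+1}-x_k,\qquad p_k=x_{k+1}-y_k,\qquad c_k=g_k+h_k-p_k,$$

$$d_k=F(x_{k+1})-F(y_k)+z_{k+1}-T(z_k).$$

By (2.2)–(2.4) and (2.6),

$$\|g_k\|=s_k,\qquad v_{k+1}+a_k=d_k-h_k,\qquad v_{k+1}-v_k=d_k-c_k-p_k,\qquad \|d_k\|\le\tfrac12\|p_k\|+\Delta_k. \tag{3.2}$$

Finally, with $\rho_k=\max\{\|x_k\|,\|x_{k+1}\|\}$, put

$$\alpha_k=\tau\mu+\frac{D\min\{s_k,D\}}{2(D+\rho_k)^2}\in[0,1],\qquad E_k=\|c_k\|^2+\tfrac14\|p_k\|^2+\alpha_k\|h_k\|^2.$$

The next lemma shows that $s_k^2$ is a Lyapunov function in which the errors appear only through their squares. Its first step, (3.4), is an inexact form of the residual monotonicity of the extragradient method found in [6, 7].

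**Lemma 3.1.** *For each $k\ge0$,*

$$s_{k+1}^2\le s_k^2-\tfrac23E_k+24\Delta_k^2\le\Big(1-\frac{\alpha_k}9\Big)s_k^2+24\Delta_k^2 .$$

*Proof.* We omit the index $k$ and mark the index $k+1$ by a prime. Since $y=P_C(z-g)$, inequality (1.1) gives

$$\langle z-x,x-y\rangle\ge0,\qquad \langle z-g-y,y-x'\rangle\ge0,\qquad \langle z'-x',x'-x\rangle\ge0 .$$

Note that $z-g-y=(z-x)-c$. Adding these three inequalities to $\langle F(x')-F(x),h\rangle\ge\tau\mu\|h\|^2$, we obtain $\langle v'-v,h\rangle+\langle c,p\rangle\ge\tau\mu\|h\|^2$. By (3.2), this means that

$$\langle d,h\rangle\ge\langle c+p,h\rangle-\langle c,p\rangle+\tau\mu\|h\|^2. \tag{3.3}$$

We also have

$$s^2=\|c+p-h\|^2=\|c\|^2+\|p\|^2+\|h\|^2+2\langle c,p\rangle-2\langle c+p,h\rangle .$$

Together with (3.3), this yields

$$\|d-h\|^2\le s^2-\|c\|^2-\|p\|^2+\|d\|^2-2\tau\mu\|h\|^2. \tag{3.4}$$

Next put

$$b=\min\{s,D\}(n(x')-n(x)),\qquad t=\|v'+\min\{s,D\}n(x')\|=\|d-h+b\|.$$

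By (3.4),

$$t^2\le s^2-\|c\|^2-\|p\|^2-2\tau\mu\|h\|^2-2\langle b,h\rangle+\|d+b\|^2 .$$

It follows from (3.1) that $2\|b\|^2\le\langle b,h\rangle$ and $\langle b,h\rangle\ge(\alpha-\tau\mu)\|h\|^2$. It follows from (3.2) that $2\|d\|^2\le\frac34\|p\|^2+6\Delta^2$. Since $\|d+b\|^2\le2\|d\|^2+2\|b\|^2$, we conclude that

$$t^2\le s^2-E+6\Delta^2. \tag{3.5}$$

We now pass from $t$ to $s'$. By (2.3) and the bound $\|n(x')\|\le1/2$,

$$s'\le t+\tfrac12|s'-s|.$$

If $s'\le s$, then $s'\le(2t+s)/3$, and (3.5) gives

$$s'^2\le\tfrac13(2t^2+s^2)\le s^2-\tfrac23E+4\Delta^2 .$$

If $s'>s$, then $s'\le2t-s$. In particular $t>s$, and (3.5) gives

$$s'^2\le s^2+4(t^2-ts)\le s^2+4(t^2-s^2)\le s^2-4E+24\Delta^2 .$$

This proves the first inequality of the lemma. Since $s\le\|c\|+\|p\|+\|h\|$, the Cauchy–Schwarz inequality gives $\alpha s^2\le(5\alpha+1)E\le6E$, and the second inequality follows. □

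Write $a_k=\beta_kx_k$, where

$$\beta_k=\frac{\min\{s_k,D\}}{2(D+\|x_k\|)}\in[0,\tfrac12].$$

Let $\hat x_k=P_C(T(z_k))$, so that $\|x_{k+1}-\hat x_k\|\le\Delta_k$.

**Lemma 3.2.** *For each $x_*\in\mathrm{SOL}(C,f)$ and each $k\ge0$,*

$$\|\hat x_k-x_*\|^2\le(1-\beta_k)\|x_k-x_*\|^2+\beta_k(\|x_*\|^2-\|y_k\|^2)-\tfrac14\|x_k-y_k\|^2 .$$

*Proof.* We omit the index. By (1.1) and (2.1),

$$\langle x-a-F(y)-\hat x,\hat x-x_*\rangle\ge0,\qquad \langle x-a-F(x)-y,y-\hat x\rangle\ge0,\qquad \langle F(y),y-x_*\rangle\ge0 .$$

Twice the sum of these inequalities reads

$$\|\hat x-x_*\|^2\le\|x-x_*\|^2-\|x-y\|^2-\|y-\hat x\|^2+2\langle F(y)-F(x),y-\hat x\rangle-2\beta\langle x,y-x_*\rangle .$$

Here $2\langle F(y)-F(x),y-\hat x\rangle\le\frac14\|x-y\|^2+\|y-\hat x\|^2$ and

$$-2\langle x,y-x_*\rangle=\|x_*\|^2-\|y\|^2-\|x-x_*\|^2+\|x-y\|^2 .$$

Since $\beta\le1/2$, the assertion follows. □

**Lemma 3.3.** *Let $x_*\in\mathrm{SOL}(C,f)$ and $R\ge\max\{D,\|x_*\|\}$. Assume that $\|x_i-x_*\|\le R$ and $\Delta_i\le R$ for all $i\ge0$. Then (2.7) holds for all $1\le m\le k$.*

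*Proof.* Lemma 3.2 gives $\|x_i-y_i\|\le2R$. Since $\|h_i\|\le2R$, we have $\|p_i\|\le4R$ and $\|d_i\|\le3R$. Since every $a_i$ has norm at most $D/2$, (3.2) gives

$$s_{i+1}\le\|d_i\|+\|h_i\|+D\le6R.$$

Hence $\min\{s_i,D\}\ge Ds_i/(6R)$ for $i\ge1$. Also $D+\rho_i\le3R$. Lemma 3.1 now implies that

$$s_{i+1}^2\le s_i^2-\gamma s_i^3+24\Delta_i^2,\quad i\ge1,\qquad\text{where }\gamma=\frac{D^2}{972R^3}. \tag{3.6}$$

Let $S=24\sum_{i=k-m}^{k-1}\Delta_i^2$. We claim that

$$s_k\le\max\{6/(\gamma m),\sqrt{2S}\}. \tag{3.7}$$

Assume that $s_k^2>2S$. For $k-m<i\le k$, put

$$t_i=\Big(s_i^2+24\sum_{l=i}^{k-1}\Delta_l^2\Big)^{1/2}.$$

By (3.6), $t_{i+1}^2\le t_i^2-\gamma s_i^3$ for $i<k$. Thus $t_i^2\ge s_k^2>2S$, and so $s_i^2\ge t_i^2/2$. It follows that $t_{i+1}^2\le t_i^2(1-\gamma t_i/3)$, whence

$$\frac1{t_{i+1}}\ge\frac1{t_i}+\frac\gamma6 .$$

Moreover, $t_{k-m+1}\le6\sqrt2R\le6/\gamma$. Therefore $1/s_k=1/t_k\ge m\gamma/6$, which proves (3.7). Inequality (2.7) follows from (3.7) and (2.5). □

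## 4. Proof of Theorem 2.1

We begin with (b). By Lemma 3.2,

$$\|x_{k+1}-x_*\|\le\max\{\|x_k-x_*\|,\|x_*\|\}+\Delta_k .$$

By induction, $\|x_k-x_*\|\le R$ for all $k$. Thus Lemma 3.3 applies, and (b) holds.

We turn to (a). The sequence $\{x_k\}$ is bounded, and (2.7) with $m=\lceil k/2\rceil$ shows that $v_k\to0$. By (2.5), $s_k\to0$ and $y_k-x_k\to0$. For each $w\in C$, monotonicity and (1.1) give

$$\langle F(w),w-x_k\rangle\ge\langle F(x_k),w-x_k\rangle\ge\langle v_k,w-x_k\rangle. \tag{4.1}$$

The right-hand side tends to zero. By (2.1), every weak cluster point of $\{x_k\}$, and hence of $\{y_k\}$, is a solution. It remains to prove that $\{x_k\}$ converges in norm.

Assume first that $\sum\beta_k<\infty$. Since $\{x_k\}$ is bounded and $s_k\to0$, we have $\sum s_k<\infty$. By (2.5) and (2.6), $\sum\|z_{k+1}-z_k\|<\infty$. Thus $\{z_k\}$ and $\{x_k\}$ converge in norm.

Assume now that $\sum\beta_k=\infty$. Take $x_*$ to be the solution of least norm. Weak lower semicontinuity of the norm gives $\limsup(\|x_*\|^2-\|y_k\|^2)\le0$. By Lemma 3.2, $\|\hat x_k-x_*\|\le R$ and

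$$\|x_{k+1}-x_*\|^2\le(1-\beta_k)\|x_k-x_*\|^2+\beta_k(\|x_*\|^2-\|y_k\|^2)+3R\Delta_k .$$

Lemma 1.1 shows that $x_k\to x_*$. This proves (a).

Under the assumptions of (c), Lemma 3.1 gives $s_k^2\le(1-\tau\mu/9)^ks_0^2$, and (c) follows from (2.5).

Finally, we prove (d). By Lemma 3.1, $\{s_k\}$ is nonincreasing. Fix an integer $m>12\Gamma$, and let $k$ be so large that $r(x_k)\le\epsilon_0$. We claim that

$$s_{k+m}^2\le\Big(1-\frac1{1600m}\Big)s_k^2. \tag{4.2}$$

Suppose that (4.2) fails. Then $s_k>0$, and Lemma 3.1 and the Cauchy–Schwarz inequality give

$$\sum_{i=k}^{k+m-1}\sqrt{E_i}\le\Big(\tfrac32m(s_k^2-s_{k+m}^2)\Big)^{1/2}\le\frac{\sqrt{3/2}}{40}\,s_k .$$

By (3.2), both $\|v_{i+1}-v_i\|$ and $\|g_i+h_i\|$ are at most $\|c_i\|+\frac32\|p_i\|\le\sqrt{10E_i}$. Hence, for $k\le i<k+m$,

$$\|v_{k+m}-v_i\|\le s_k/10,\qquad \|g_i+h_i\|\le s_k/10 .$$

Since $\langle v_i,g_i\rangle=s_i^2-\langle a_i,g_i\rangle\ge s_i^2/2$ and $\|v_{k+m}\|\le\frac32s_k$, we obtain

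$$\langle v_{k+m},-h_i\rangle\ge\tfrac12s_i^2-\tfrac1{10}s_k^2-\tfrac3{20}s_k^2\ge\tfrac15s_k^2 .$$

Let $w$ be the solution nearest to $x_k$. By (4.1), $\langle v_{k+m},x_{k+m}-w\rangle\ge0$. Summing over $i$, we find that

$$\tfrac m5s_k^2\le\langle v_{k+m},x_k-x_{k+m}\rangle\le\langle v_{k+m},x_k-w\rangle\le\tfrac94\Gamma s_k^2 .$$

This contradicts $m>12\Gamma$, so (4.2) holds. Thus $s_k\to0$ R-linearly. Since $\|x_{k+1}-x_k\|\le\frac32s_k$, assertion (d) follows. Theorem 2.1 is proved. □

## 5. The second main result

We now consider errors which do not tend to zero. From here on, $u=0$ and $\tau=(2L)^{-1}$, and $B_D$ denotes the closed ball of radius $D$ centered at the origin.

The classical method can stall at the level $(D\delta)^{1/2}$. To see this, let $H=\mathbb C$, $C=B_1$, $0<\delta\le1$, $\omega=\sqrt\delta/2$ and $\tau f(x)=\mathrm i\omega x$. On the circle $|x|=1/2$, the extragradient step is multiplication by $1-\mathrm i\omega-\omega^2$, whose modulus lies in $[1-\omega^2,1]$. Errors of size at most $\delta$ therefore keep the iterates on this circle, where $r=\sqrt\delta/4$.

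To find the best possible level, we must specify the competing methods. A *step with $q$ evaluations* begins with the single stored vector $w_0=z$. For $j=1,\dots,q$, it forms a vector $\xi_j$ and computes either $w_j=P_C(\xi_j)$ or $w_j=\tau f(\xi_j)$. It then forms its result $\xi_{q+1}$. We consider two classes.

* A method is *stationary* if the type of each evaluation is fixed, $\xi_j=\Phi_j(w_0,\dots,w_{j-1})$ with rules $\Phi_j$ that do not depend on $k$, $f$ or $C$, and the resulting mapping $z\mapsto\xi_{q+1}$ is continuous for every problem. The rules must be *isotropic*: $\Phi_j(Uw_0,\dots,Uw_{j-1})=U\Phi_j(w_0,\dots,w_{j-1})$ for every surjective linear isometry $U$ of $H$. They may be nonlinear, may take arbitrarily long steps, and may depend on $L$, $D$ and $\delta$.

* A method is *$M$-bounded* if each $\xi_j$ is a linear combination of $w_0,\dots,w_{j-1}$ with coefficients in $[-M,M]$. The coefficients may depend in any way on $k$ and on everything observed earlier.

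The classical method and our method belong to both classes, with $q=4$ and any $M\ge1$. The second class also contains the extragradient methods anchored at the origin with arbitrary weights in $[0,1]$ and step sizes $O(1/L)$.

A *$\delta$-orbit* of a method is a sequence $\{z_k\}$ in which $z_{k+1}$ is within $\delta$ of the result of the step taken from $z_k$. Thus, as in [3], errors may perturb the new iterate itself. The approximate solution at time $k$ is $P_C(z_k)$.

**Theorem 5.1.** *Let $0<\delta\le D$.*

*(a) If $C\subset B_D$, then every $\delta$-orbit of the mapping $T$ of Section 2 satisfies*

$$r(P_C(z_k))\le10^5\Big(\frac Dk+D^{1/3}\delta^{2/3}\Big),\quad k\ge1 .$$

*(b) Let $\dim H\ge4q+8$ and $C=B_D$. For every stationary method with $q$ evaluations, there are an affine monotone $L$-Lipschitz operator $f:H\to H$ with a zero in $C$ and a $\delta$-orbit such that*

$$r(P_C(z_k))\ge cD^{1/3}\delta^{2/3} \tag{5.1}$$

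*for all $k\ge0$. Here $c>0$ depends only on $q$.*

*(c) Let $\dim H\ge4$ and $C=B_D$. For every $M$-bounded method with $q$ evaluations, there are such an operator $f$ and a $\delta$-orbit with $z_0=0$ for which (5.1) holds as long as $z_0,\dots,z_{k-1}\in B_{MD}$. Here $c>0$ depends only on $q$ and $M$.*

In (b), no iterate at all is accurate, so choosing the best iterate does not help.

## 6. Auxiliary results

Let $X$ be a subspace of $H$ of real dimension $2N$. We identify it with $\mathbb C^N$ and write coordinates as superscripts. Given $\omega_1,\dots,\omega_N\in(0,1/2]$, define a real linear operator $A$ by

$$(Az)^j=\mathrm i\omega_jz^j\ \text{ on }X,\qquad A=0\ \text{ on }X^\perp .$$

Given $x_*\in X$, put

$$F(x)=\tau f(x)=A(x-x_*). \tag{6.1}$$

Since $A$ is skew and $\|A\|\le1/2$, the operator $f$ is monotone and $L$-Lipschitz.

**Lemma 6.1.** *Let $C=B_1$, $\|x_*\|\le1/2$ and $\epsilon>0$, and assume that $\omega_j\ge4\epsilon$ for all $j$. If $z\in X$ and $r(P_C(z))\le\epsilon/6$, then $\|z\|<1$ and $\omega_j|z^j-x_*^j|\le\epsilon$ for all $j$.*

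*Proof.* Let $x=P_C(z)$ and $y=P_C(x-F(x))$. Then $x-F(x)-y=ty$, where $t\ge0$, and $t=0$ unless $\|y\|=1$. Hence

$$\|F(y)+ty\|=\|x-y+F(y)-F(x)\|\le\tfrac32r(x).$$

If $t>0$, take the inner product of $F(y)+ty$ with $y-x_*$. Since $\langle F(y),y-x_*\rangle=0$, we get $t/2\le\frac94r(x)$. In all cases, therefore,

$$\|F(x)\|\le r(x)+t\le6r(x)\le\epsilon .$$

Thus $\|x-x_*\|\le1/4$ and $\|x\|\le3/4$. It follows that $z=x$, and both assertions hold. □

For a real polynomial $\varphi$, let $\|\varphi\|_1$ be the sum of the absolute values of its coefficients.

**Lemma 6.2.** *Let $C=B_1$ and $z\in X$. For a method of either class with $q$ evaluations, the result of a step from $z$ equals*

$$\varphi(A)z+\psi(A)x_*,$$

*where $\varphi,\psi$ are real polynomials of degree at most $q$, depending on the step, and $\psi(0)=0$. For an $M$-bounded method, $\|\varphi\|_1$ and $\|\psi\|_1$ are bounded in terms of $q$ and $M$.*

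*Proof.* The reflection across the span of $w_0,\dots,w_{j-1}$ fixes these vectors, so it fixes the value of any isotropic rule at them. Thus, in both classes, $\xi_j$ lies in this real span. Furthermore, $P_C(\xi_j)$ is $\xi_j$ multiplied by a number in $[0,1]$, and $F(\xi_j)=A\xi_j-Ax_*$. The assertions follow by induction on $j$. □

We need two elementary facts about a real polynomial $\varphi$ of degree at most $q$. First, for $0\le\omega\le1$,

$$|\varphi(\mathrm i\omega)-\varphi(0)|\le\|\varphi\|_1\omega,\qquad |\varphi(\mathrm i\omega)|\ge|\operatorname{Re}\varphi(\mathrm i\omega)|\ge|\varphi(0)|-\|\varphi\|_1\omega^2 . \tag{6.2}$$

Second, fix distinct numbers $\nu_0,\dots,\nu_q\in[1/4,1/2]$. By Lagrange interpolation, there is a constant $K_q$ such that

$$\|\varphi\|_1\le K_q\max_{0\le l\le q}|\varphi(\mathrm i\nu_l)|. \tag{6.3}$$

Our last tool is Horn's theorem [21]. Let $S_0\subset S_1\subset S_2$ be convex subsets of a Banach space, with $S_0,S_2$ compact and $S_1$ open relative to $S_2$. Let $G$ be a continuous mapping of $S_2$ into the space. Suppose that, for some $m\ge1$, $G^j(S_1)\subset S_2$ for $1\le j<m$ and $G^j(S_1)\subset S_0$ for $m\le j<2m$. Then $G$ has a fixed point. We use the following standard consequence.

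**Lemma 6.3.** *Let $G:X\to X$ be continuous, and suppose that every orbit of $G$ meets the open unit ball. Then $G$ has a fixed point.*

*Proof.* By continuity and compactness, the orbits which start in a given compact set meet the open unit ball within a bounded number of steps. Apply this to the image under $G$ of the closed unit ball. It follows that all orbits which start in the closed unit ball return to it at uniformly bounded intervals, and so they lie in one closed ball $S_0$.

Take an open ball $S_1\supset S_0$. Applying the same observation to its closure, we find $m\ge1$ such that $G^j(S_1)\subset S_0$ for all $j\ge m$. Take a closed ball $S_2$ containing $G^j(S_1)$ for $0\le j\le m$, and apply Horn's theorem. □

## 7. Proof of Theorem 5.1

To prove (a), apply Lemma 3.3 with $R=2D$, $\Delta_i=\delta$ and $m=\min\{k,\lceil(D/\delta)^{2/3}\rceil\}$. The assertion follows because

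$$D/m\le D/k+D^{1/3}\delta^{2/3},\qquad \delta\sqrt m\le\sqrt2\,D^{1/3}\delta^{2/3}.$$

Both classes of methods are preserved by rescaling, so in (b) and (c) we may assume that $D=1$.

We now prove (b). The idea is to find a $\delta$-orbit on which the method sees the same inner products at every step. Put

$$\rho=\frac1{2\sqrt{q+2}},$$

and let $0<\epsilon\le\rho/8$. We use (6.1) with $N=2q+4$ and two groups of $q+2$ coordinates:

* on the *free* coordinates, $x_*^j=0$ and the frequencies are $\nu_0,\dots,\nu_q,\sqrt\epsilon$;
* on the *loaded* coordinates, $x_*^j=\rho$ and the frequencies are $\nu_0,\dots,\nu_q,2\epsilon/\rho$.

Then $\|x_*\|=1/2$ and all frequencies lie in $[4\epsilon,1/2]$. Below, $K$ denotes constants which depend only on $q$.

Suppose that every $\delta$-orbit contains a point with $r(P_C(z_k))\le\epsilon/6$. We show that

$$\delta\le K\epsilon^{3/2}. \tag{7.1}$$

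Let $V$ be the continuous mapping defined by the method for this problem. By Lemma 6.2, $V(X)\subset X$. Let $\mathcal U$ be the group of isometries which multiply the free coordinates by complex numbers of modulus one and fix the loaded coordinates and $X^\perp$. Each $U\in\mathcal U$ commutes with $F$ and $P_C$. It therefore preserves $r$ and, by isotropy, commutes with $V$.

Define a continuous mapping $G:X\to X$ by

$$G(z)^j=|V(z)^j|+2\rho\delta\ \text{ for free }j,\qquad G(z)^j=V(z)^j\ \text{ for loaded }j.$$

For each $z$, we have $G(z)=U(V(z)+e)$ for some $U\in\mathcal U$ and some $e\in X$ with $\|e\|=2\rho\delta\sqrt{q+2}=\delta$. Since $\mathcal U$ commutes with $V$, induction shows that every orbit of $G$ has the form $\{U_kz_k\}$, where $U_k\in\mathcal U$ and $\{z_k\}$ is a $\delta$-orbit of the method.

Consequently, every orbit of $G$ contains a point $z$ with $r(P_C(z))\le\epsilon/6$. By Lemmas 6.1 and 6.3, $G$ has a fixed point $z$. Its orbit is constant, so Lemma 6.1 applies to $z$ itself:

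$$\|z\|<1,\qquad \omega_j|z^j-x_*^j|\le\epsilon\ \text{ for all }j. \tag{7.2}$$

Write $V(z)=\varphi(A)z+\psi(A)x_*$ as in Lemma 6.2.

For a free coordinate, $z^j>0$ and $z^j=|\varphi(\mathrm i\omega_j)|z^j+2\rho\delta$. By (7.2),

$$1-|\varphi(\mathrm i\omega_j)|=\frac{2\rho\delta}{z^j}\ge\frac{2\rho\delta\,\omega_j}{\epsilon}. \tag{7.3}$$

In particular, $|\varphi(\mathrm i\nu_l)|\le1$ for all $l$. By (6.3), $\|\varphi\|_1\le K_q$.

For a loaded coordinate,

$$(1-\varphi(\mathrm i\omega_j))z^j=\rho\,\psi(\mathrm i\omega_j). \tag{7.4}$$

Hence $|\psi(\mathrm i\nu_l)|\le2/\rho$ for all $l$, and $\|\psi\|_1\le2K_q/\rho$.

On the loaded coordinate with frequency $\omega=2\epsilon/\rho$, (7.2) gives $|z^j|\ge\rho/2$. Since $\psi(0)=0$, it follows from (7.4) and (6.2) that

$$|1-\varphi(0)|\le|1-\varphi(\mathrm i\omega)|+\|\varphi\|_1\omega\le(2\|\psi\|_1+\|\varphi\|_1)\omega\le K\epsilon .$$

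Finally, on the free coordinate with frequency $\sqrt\epsilon$, (7.3) and (6.2) give

$$\frac{2\rho\delta}{\sqrt\epsilon}\le1-|\varphi(\mathrm i\sqrt\epsilon)|\le|1-\varphi(0)|+\|\varphi\|_1\epsilon\le K\epsilon .$$

This proves (7.1).

Now choose $\epsilon=c_0\delta^{2/3}$, where $0<c_0\le\rho/8$ depends only on $q$ and is so small that (7.1) fails. Then some $\delta$-orbit satisfies $r(P_C(z_k))>\epsilon/6$ for all $k$. This proves (b).

It remains to prove (c). Let $0<\epsilon\le1/16$, and use (6.1) with

$$N=2,\qquad \omega_1=4\epsilon,\qquad \omega_2=\sqrt\epsilon,\qquad x_*=(1/2,0).$$

Start from $z_0=0$. At each step, choose the error so that it increases the modulus of the second coordinate by $\delta$ and leaves the first coordinate unchanged. Let $\varphi_k,\psi_k$ be the polynomials of Lemma 6.2 at step $k$. By that lemma and (6.2), there is $K_1=K_1(q,M)$ such that

$$|\psi_k(\mathrm i\omega_1)|\le K_1\epsilon,\qquad |\varphi_k(\mathrm i\omega_1)|\le|\varphi_k(\mathrm i\omega_2)|+K_1\epsilon .$$

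Put $K_2=(M+1)K_1$. If $\|z_k\|\le M$, then

$$|z_{k+1}^1|\le|\varphi_k(\mathrm i\omega_2)|\,|z_k^1|+K_2\epsilon,\qquad |z_{k+1}^2|=|\varphi_k(\mathrm i\omega_2)|\,|z_k^2|+\delta .$$

By induction, $\delta|z_k^1|\le K_2\epsilon|z_k^2|$ as long as $z_0,\dots,z_{k-1}\in B_M$.

If $r(P_C(z_k))\le\epsilon/6$ for such a $k$, then Lemma 6.1 gives $|z_k^1|\ge1/4$ and $|z_k^2|\le\sqrt\epsilon$. Hence $\delta\le4K_2\epsilon^{3/2}$. This is impossible if $\epsilon=c_0\delta^{2/3}$ with a sufficiently small $c_0=c_0(q,M)$. Theorem 5.1 is proved. □

## 8. The third main result

The mapping $T$ escapes the lower bound of [5] by using a nonlinear rule together with the external data $u$ and $D$. We conclude by showing that nonlinearity alone does not suffice, even in exact arithmetic.

Let $C=H$. We call a method *intrinsic* if its step has the form

$$w_1=\tau f(z),\qquad w_{j+1}=\tau f(z+\Psi_j(w_1,\dots,w_j))\ \ (1\le j<q),\qquad V(z)=z+\Psi_q(w_1,\dots,w_q),$$

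where the fixed rules $\Psi_j$ are isotropic and positively homogeneous of degree one, and $V$ is continuous outside the zero set of $f$. Such a method uses neither an origin nor a unit of length, but it may compute its step sizes from the values $w_j$.

**Theorem 8.1.** *Let $\dim H\ge2q+4$ and $k\ge1$. For every intrinsic method with $q$ evaluations, there are a linear monotone $L$-Lipschitz operator $f$ and a point $z_0\notin\mathrm{SOL}(H,f)$ such that*

$$\min_{0\le l\le k}r(V^l(z_0))\ge\frac{c}{\sqrt k}\operatorname{dist}(z_0,\mathrm{SOL}(H,f)),$$

*where $c>0$ depends only on $q$.*

*Proof.* We adapt the familiar proof of the Perron–Frobenius theorem by Brouwer's theorem. We may assume that $K_q\ge8$. Put $\omega=(2K_qk)^{-1/2}\le1/4$, and use (6.1) with $x_*=0$ and the $q+2$ frequencies $\nu_0,\dots,\nu_q,\omega$.

As in Lemma 6.2, for each $z\in X$ we have $V(z)=\varphi(A)z$, where $\varphi$ is a real polynomial of degree at most $q$ depending on $z$. In the present case $\varphi(0)=1$. The mapping $V$ commutes with multiplication by positive numbers and with all diagonal unitary operators on $X$.

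Let $\Sigma\subset X$ be the simplex of vectors with nonnegative real coordinates that sum to one. Write $|z|$ for the vector of moduli of the coordinates of $z$, and let $\mathbf 1=(1,\dots,1)$. For $\eta>0$, apply Brouwer's theorem to the mapping of $\Sigma$ which sends $z$ to $|V(z)|+\eta\mathbf 1$ divided by the sum of its coordinates. We obtain $z\in\Sigma$ and $\lambda>0$ such that

$$|V(z)|+\eta\mathbf 1=\lambda z .$$

All coordinates of $z$ are positive, so $|\varphi(\mathrm i\omega_j)|\le\lambda$ for all $j$. If $\lambda\le1$, then (6.3) and (6.2) give

$$\lambda\ge|\varphi(\mathrm i\omega)|\ge1-K_q\omega^2=1-\frac1{2k}.$$

The bound $\lambda\ge1-1/(2k)$ also holds trivially if $\lambda>1$.

Letting $\eta\to0$ and using compactness, we find $z_0\in\Sigma$ and $\lambda\ge1-1/(2k)$ with $|V(z_0)|=\lambda z_0$. Thus $V(z_0)=\lambda Uz_0$ for some diagonal unitary operator $U$, and $V^l(z_0)=\lambda^lU^lz_0$. For $0\le l\le k$,

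$$r(V^l(z_0))=\lambda^l\|Az_0\|\ge\tfrac12\omega\|z_0\| .$$

Since $\mathrm{SOL}(H,f)=X^\perp$, the distance from $z_0$ to the solution set is $\|z_0\|>0$. Theorem 8.1 is proved. □
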